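# Optimal Speed-Up for Federated SARSA: Learning Before Heterogeneous Agents Mix

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many transitions each of $N$ heterogeneous agents must observe to learn the limit point of federated SARSA. For bounded numbers of states and features, we prove matching upper and lower bounds in $N$, the accuracy $\epsilon$, the mixing time $\tau$ and the kernel heterogeneity $\epsilon_p\ge1/\tau$. The speed-up is linear up to about $\epsilon^{-2}$ agents. It then continues below the mixing time, first logarithmically and then polynomially in $N$, and stops at order $\sqrt{\epsilon_p\tau}\log(1/\epsilon)$ transitions per agent. The upper bound requires neither reversibility nor a small Lipschitz constant for policy improvement. It rests on a new quadratic acceleration for non-reversible Markov chains observed along one trajectory.

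## 1 Introduction

Federated reinforcement learning (FRL) replaces the experience of one agent over a long time by that of many agents over a short time. Under Markovian sampling, this exchange is not automatic. The quantities to be learned depend on stationary distributions, which a short trajectory has not reached. When environments differ, each agent has its own stationary distribution, and pooling the transitions gives the stationary distribution of a different chain.

Mangold, Berthier and Moulines (2025) showed that federated SARSA targets the root $\theta_\star$ of an equation involving all $N$ stationary distributions. Up to logarithms and problem constants, their algorithm reaches accuracy $\epsilon$ with $\tau/(N\epsilon^2)+\tau/\epsilon$ transitions per agent. The second term ends the speed-up at $N\approx1/\epsilon$. They attribute it to Markovian noise and describe it as unavoidable, but give no lower bound. Letting the chains mix before using their samples suggests the smaller limit $\tau\log(1/\epsilon)$.

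We show that neither is the limit of the problem. Let

$$L=\log(1/\epsilon),\qquad n_\star=\sqrt{\epsilon_p\tau}\,L .$$

The least number of transitions per agent, over all protocols, is

$$T^\star\;\approx\;\frac{\tau}{N\epsilon^2}\;+\;\frac{\tau L^2}{\log(N/\epsilon)}\,N^{-\Theta(1/n_\star)}\;+\;n_\star. \tag{1}$$

This gives four regimes.

| Number of agents | Transitions per agent | Speed-up |
|---|---|---|
| up to $N\approx1/(\epsilon^2L)$ | $\tau/(N\epsilon^2)$ | linear |
| up to $\log N\approx n_\star$ | $\tau L^2/\log(N/\epsilon)$ | logarithmic |
| up to $\log N\approx n_\star\log(2/\epsilon_p)$ | $(n_\star/\epsilon_p)N^{-\Theta(1/n_\star)}$ | polynomial |
| larger | $n_\star$ | none |

Our contributions are as follows.

1. We prove the upper bound in (1) for any softmax sharpness and any reward heterogeneity, provided $\theta_\star$ is identifiable. Even if the environments are unrelated, enough agents learn $\theta_\star$ in $O(\sqrt\tau L)$ steps each.
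2. We prove the lower bound for protocols with unlimited communication. The final limit to speed-up is therefore set by the product of heterogeneity and mixing time.
3. We show that signed, history-dependent weights on $O(\sqrt\tau L)$ transitions give an estimate of a stationary expectation with bias at most $\epsilon$. This holds for every chain with a bounded number of states, reversible or not.

These results are information-theoretic. Our protocols use SARSA's temporal-difference increments, but not its local recursion. Their constants are exponential in the numbers of states and features, and we do not limit message size or server computation.

Sections 2 and 3 give related work and the setting. Section 4 treats one chain, and Section 5 treats the federation. Proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm TV}$ for half the $\ell_1$ norm, and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. Constants $C_S$ depend only on the number of states $S$. Other constants, including those hidden by $\lesssim$ and $\approx$, depend only on the parameters $(S,d,\beta,R,\alpha)$ of Section 3.

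## 2 Related Work

**SARSA and FRL.** Zou et al. (2019) gave finite-time bounds for linear SARSA when policy improvement has a small Lipschitz constant. Khodadadian et al. (2022) proved linear speed-up under Markovian sampling. Zhang et al. (2024) analyzed heterogeneous federated SARSA up to a bias, which Mangold et al. (2025) removed by identifying $\theta_\star$. More recently, Labbi et al. (2026) studied speed-up for personalized targets, and Peng (2026) obtained near-minimax rates for TD learning on one trajectory. To our knowledge, no earlier work determines where the speed-up ends for heterogeneous agents, or learns $\theta_\star$ from trajectories much shorter than the mixing time.

**Extrapolation from populations.** The factor $\log N$ in (1) is the phenomenon found in predicting unseen species (Good and Toulmin, 1956; Orlitsky et al., 2016). Tian et al. (2017) and Vinayak et al. (2019) learn a population of coins from a few tosses of each. Browning and Carro (2014) study identification for heterogeneous two-state chains. Our lower bound adapts the moment-matching argument of Wu and Yang (2019). Our upper bound uses the standard principle that a modulus of continuity controls the error of an estimator (Donoho and Liu, 1991). The main new step is to bound that modulus for general Markov chains.

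**Accelerating Markov chains.** For reversible chains, Chebyshev polynomials express $t$ steps through about $\sqrt t$ steps (Carne, 1985; Sachdeva and Vishnoi, 2014; Apers and Sarlette, 2019). This argument needs a real spectrum. We replace it by combining an inequality of Holtz (2005) with a criterion of Hutchinson (1923).

## 3 Background on Federated SARSA

**Federated Reinforcement Learning.** Agents $c=1,\dots,N$ share finite state and action spaces, a discount factor $\gamma\in(0,1)$ and a feature map $\phi$. Agent $c$ has a kernel $P^c(\cdot|s,a)$ and rewards $r^c(s,a)\in[0,1]$. Initial states are drawn independently from a distribution $\varrho$, and the environments evolve independently given the actions.

**Federated SARSA.** Fix a sharpness $\beta\ge0$ and let $\pi_\theta(a|s)\propto\exp(\beta\phi(s,a)^\top\theta)$. Under this policy, agent $c$ has state kernel $P^c_\theta$, stationary state distribution $\mu^c_\theta$, and stationary distribution $\nu^c_\theta$ on tuples $z=(s,a,s',a')$. Its increment and the mean update of the federation are

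$$f^c_\theta(z)=\phi(s,a)\big(r^c(s,a)+\gamma\phi(s',a')^\top\theta-\phi(s,a)^\top\theta\big),\qquad h(\theta)=\frac1N\sum_{c=1}^N\nu^c_\theta(f^c_\theta).$$

The limit point of Mangold et al. (2025) is the solution of $h(\theta_\star)=0$ in a given compact convex set $\mathcal W$.

**Assumptions.** Fix $S\ge2$, $d\ge1$, $R\ge2$ and $0<\alpha\le1/2$.

**A1.** There are at most $S$ states and at most $d$ features. Moreover $\|\phi\|\le1$, and $\|\theta\|\le R$ on $\mathcal W$.

**A2.** For an integer $\tau$ and all $c,\theta,x,y$, we have $\|(P^c_\theta)^\tau(x,\cdot)-(P^c_\theta)^\tau(y,\cdot)\|_{\rm TV}\le1/4$.

**A3.** For all $c,c',s,a$, we have $\|P^c(\cdot|s,a)-P^{c'}(\cdot|s,a)\|_{\rm TV}\le\epsilon_p$.

**A4.** There is a root $\theta_\star\in\mathcal W$ of $h$, and $\|h(\theta)\|\ge\alpha\|\theta-\theta_\star\|$ on $\mathcal W$.

Assumption A4 says only that the target is identifiable. It follows from the assumptions of Mangold et al. (2025) whenever $\alpha\le a/2$, where $a$ is their negative-definiteness constant. Indeed, with the policy frozen at $\pi_{\theta_\star}$, the mean update has norm at least $a\|\theta-\theta_\star\|$. Their condition on $\beta$ makes the effect of changing the policy less than half of this. That condition forces $\beta=O(1/\tau)$, whereas we allow any fixed $\beta$.

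**Protocols.** A protocol knows everything except the kernels, the rewards and $\varrho$. Each agent follows one trajectory, without resets. Agents may communicate and choose their actions freely. Let $T^\star$ be the least $T$ for which some protocol uses at most $T$ transitions per agent and returns $\hat\theta$ with

$$\mathbb P(\|\hat\theta-\theta_\star\|\le\epsilon)\ge3/4$$

on every instance satisfying A1–A4. In the upper bounds we take exactly $S$ states, adding unreachable copies of a state if necessary.

## 4 Single-Agent Extrapolation

A *walk* of length $j$ is a sequence of states $\omega=(\omega_0,\dots,\omega_j)$. For a matrix $K$, put $K(\omega)=\prod_{u=1}^jK(\omega_{u-1},\omega_u)$. The functions of $K$ that can be estimated without bias from $n$ transitions are the linear combinations of these monomials, over walks of length at most $n$ from the initial state.

For $0<\delta\le1/4$, an integer $\ell\ge1$ and a substochastic matrix $K$, define

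$$M=\mathrm I-(1-\delta)K,\qquad \Gamma(K)=(\delta M^{-1})^\ell .$$

Thus $\Gamma(K)=\mathbb E[K^\xi]$, where $\xi$ is a sum of $\ell$ independent geometric variables and $\mathbb E\xi\le\ell/\delta$.

Suppose that $K$ is stochastic with stationary distribution $\mu$, that any two rows of $K^k$ are within $1/4$ in total variation, and that $\delta=1/(4k)$. Any two rows of $\delta M^{-1}$ are then within $k\delta+1/4=1/2$, so

$$\|\varrho\,\Gamma(K)-\mu\|_{\rm TV}\le2^{-\ell}. \tag{2}$$

It therefore suffices to approximate $\Gamma(K)$. By Cramer's rule, its only non-polynomial part is $1/\det M$. Recall that a nonsingular *M-matrix* has nonpositive off-diagonal entries and positive principal minors.

**Lemma 4.1.** *Let $0<\lambda\le1$. There is a polynomial $V$ in the entries of an $S\times S$ matrix, invariant under similarity and of degree at most $C_S\lambda^{-1/2}$, such that*

$$|1-V(B)\det B|\le1/16$$

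*for every nonsingular M-matrix $B$ with $\operatorname{tr}B\le S$ and $\operatorname{tr}B^{-1}\le S/\lambda$.*

The proof is in Appendix A.1. The eigenvalues of $B$ may be complex. However, a fixed rescaling of the coefficients of its characteristic polynomial makes all the roots real, and changes their product by a known factor. Chebyshev approximation applies to these new roots.

A second obstacle remains. Determinants contain products of disjoint cycles, which are not walks. The next theorem removes these products. It also lowers the degree when $K$ is known to be close to a given matrix.

**Theorem 4.2.** *Let $\delta\le\kappa\le1$, let $\bar K$ be stochastic, and set $n=\lceil C_S\,\ell\sqrt{\kappa/\delta}\,\rceil$. There are real weights $w(\omega)$, indexed by walks of length at most $n$, with $\sum_\omega|w(\omega)|\le(2/\kappa)^{C_Sn}$ and*

$$\Big|\sum_{\omega:\,i\to j}w(\omega)K(\omega)-\Gamma(K)_{ij}\Big|\le2^{-\ell}$$

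*for all states $i,j$ and all stochastic $K$ whose entries are within $\kappa$ of those of $\bar K$.*

We prove this in Appendix A.2. For $\kappa=1$, one set of weights works for every stochastic $K$. With $\delta=1/(4\tau)$ and any function $g$ bounded by one, the statistic

$$\sum_{j=0}^n w(X_0,\dots,X_j)\,g(X_j) \tag{3}$$

then estimates $\mu(g)$ with bias at most $(S+2)2^{-\ell}$, from $n=O(\sqrt\tau\,\ell)$ transitions. Its variance can be exponential in $n$, so it is useful only when averaged over many agents.

## 5 Optimal Speed-Up of Federated SARSA

**Main result.** For $\lambda>0$, let

$$\mathcal T(\lambda)=\frac{\tau}{N\epsilon^2}+\frac{\tau L^2}{\log(N/\epsilon)}\,N^{-\lambda/n_\star}+n_\star .$$

Throughout this section, $N\ge1$, $\tau\ge4$, $1/\tau\le\epsilon_p\le1$ and $0<\epsilon\le10^{-6}$.

**Theorem 5.1.** *There are constants $c,C>0$, depending only on $(S,d,\beta,R,\alpha)$, such that*

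$$c\,\mathcal T(C)\le T^\star\le C\,\mathcal T(c).$$

*The upper bound uses at most $2d+1$ communication rounds. In particular, $T^\star\approx\sqrt{\epsilon_p\tau}\log(1/\epsilon)$ for all sufficiently large $N$.*

Appendix D derives the theorem from the next three propositions.

**Upper bounds.** Observing a chain every $m$ steps divides its mixing time by $m$ and multiplies its heterogeneity by at most $m$. The choice of $m$ therefore trades trajectory length against the size of the weights in Theorem 4.2.

**Proposition 5.2.** *There is a constant $C_1\ge1$ with the following property. Let $1\le m\le\tau$ be an integer and $n_m=\min\{L\sqrt{\tau/m},\,n_\star\}$. If*

$$\log N\ge C_1n_m\Big(1+\log_+\frac1{m\epsilon_p}\Big),$$

*then $T^\star\le C_1mn_m$, and one round suffices.*

For fewer agents, we let the chains mix.

**Proposition 5.3.** *For every $N$, we have $T^\star\lesssim\tau/(N\epsilon^2)+\tau L$, and $2d+1$ rounds suffice.*

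Both are proved in Appendix B. In these protocols, different agents may follow different softmax policies.

**Lower bounds.** Two states and one feature give the matching obstruction.

**Proposition 5.4.** *We have $T^\star\ge\tau/(200N\epsilon^2)$. Suppose also that $N\ge1/\epsilon$. Let $1/\tau\le b\le\min\{\epsilon_p,1/2\}$ and $n=\lfloor L\sqrt{b\tau}/12\rfloor$. Then*

$$T^\star\ge\max\Big\{n,\ \frac{n}{4eb}(20N)^{-1/n}\Big\}.$$

The proof is in Appendix C. The agents in these instances have identical rewards, and their actions have no effect. The bound thus applies to federated TD learning as well. For small $\beta$, the instances satisfy all the assumptions of Mangold et al. (2025).

**Role of heterogeneity.** Fix $\epsilon$. If $\epsilon_p\approx1/\tau$, polynomially many agents in $\tau$ reduce the trajectory length to a constant. If $\epsilon_p\approx1$, reducing it to $\tau/k$ takes $e^{\Theta(k)}$ agents for $1\ll k\ll\sqrt\tau$, and no number of agents goes below order $\sqrt\tau$. Reward heterogeneity does not appear in the rate.

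**Remark 5.5.** The constants must depend on $S$. Consider a chain on $\{0,\dots,T+1\}$ started at $0$. It returns to $0$ with probability $2/\tau$, and otherwise moves from $s$ to $\min\{s+1,T+1\}$. It satisfies A2, and its last state has stationary mass $(1-2/\tau)^{T+1}$. No agent sees the reward of that state in $T$ transitions. With $\phi\equiv1$, every protocol therefore needs $T\gtrsim\tau L$ when the number of states is unrestricted.

## 6 Conclusion and Discussion

We have determined, for every number of agents, how much interaction is needed to learn the limit point of heterogeneous federated SARSA. On a bounded state space, the speed-up continues past the mixing time and ends at $\sqrt{\epsilon_p\tau}\log(1/\epsilon)$.

Several questions remain. The degree in Lemma 4.1 contains a factor $2^S$, and we do not know whether a polynomial in $S$ suffices. The exponent of $N$ in (1) is determined only up to a constant. For $\epsilon_p<1/\tau$, the upper bound at $\epsilon_p=1/\tau$ applies but need not be tight. Finally, it would be useful to reach these rates with a recursive algorithm, perhaps by weighting SARSA's increments as in (3).

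## A Proofs for Single-Agent Extrapolation

### A.1 Inverting the determinant: proof of Lemma 4.1

Let $c_j(B)$ be the average of the $j\times j$ principal minors of $B$, with $c_0=1$. We use two published results.

- **Holtz (2005, Theorem 4).** Every M-matrix satisfies $c_j^2\ge c_{j-1}c_{j+1}$ for $1\le j<S$.
- **Hutchinson (1923); see also Kurtz (1992).** If a polynomial has positive coefficients $\sigma_0,\dots,\sigma_S$ and $\sigma_j^2\ge4\sigma_{j-1}\sigma_{j+1}$ for $1\le j<S$, then all its roots are real.

Set $\sigma_j=2^{-j(j-1)}c_j(B)>0$. The first result gives $\sigma_j^2\ge4\sigma_{j-1}\sigma_{j+1}$. By the second,

$$\sum_{j=0}^S\sigma_jx^{S-j}=\prod_{i=1}^S(x+x_i)$$

for some positive real numbers $x_i$. Comparing coefficients gives

$$\sum_ix_i=\frac{\operatorname{tr}B}S\le1,\qquad \sum_i\frac1{x_i}=\frac{\sigma_{S-1}}{\sigma_S}=4^{S-1}\frac{\operatorname{tr}B^{-1}}S\le\frac{4^{S-1}}\lambda,\qquad \prod_ix_i=2^{-S(S-1)}\det B .$$

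Hence every $x_i$ lies in $[\lambda',1]$, where $\lambda'=4^{1-S}\lambda$.

Let $\chi$ be the Chebyshev polynomial of degree $q$ for $[\lambda',1]$, normalized by $\chi(0)=1$. On that interval, $|\chi|\le2e^{-2q\sqrt{\lambda'}}$. Taking $q=\lceil2^{S-2}\lambda^{-1/2}\log(64S)\rceil$ makes this at most $1/(32S)$. Write $1-\chi(x)=x\psi(x)$ and define

$$V(B)=2^{-S(S-1)}\prod_{i=1}^S\psi(x_i).$$

This is a symmetric polynomial of degree at most $Sq$ in the $x_i$. It is therefore a polynomial in the $\sigma_j$ of weighted degree at most $Sq$, where $\sigma_j$ has weight $j$. Each $\sigma_j$ is a similarity-invariant polynomial of degree $j$ in $B$, so $V$ has the required degree and invariance. Finally,

$$|1-V(B)\det B|=\Big|1-\prod_i(1-\chi(x_i))\Big|\le e^{1/32}-1\le1/16.\qquad\square$$

### A.2 Approximation by walks: proof of Theorem 4.2

Set $D=4S^3$. Call an ordered pair of states $e$ a *heavy* edge if $\bar K_e\ge D\kappa$, and a *light* edge otherwise. Let $E_0$ be the set of heavy edges that lie on a directed cycle of heavy edges, including loops.

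Let $\mathcal K$ be the set of substochastic matrices $K$ such that

$$|K_e-\bar K_e|\le\kappa\ \text{ for }e\in E_0,\qquad K_e\le(D+1)\kappa\ \text{ for light }e.$$

This set contains every matrix in the theorem. It is closed under setting entries outside $E_0$ to zero. We write $K|_E$ for $K$ with its entries outside $E$ set to zero.

**Step 1: preconditioning.** Put $t=4S^2(D+1)\kappa$, $Z(K)=\det(M+t\mathrm I)$ and $\bar Z=Z(\bar K|_{E_0})$.

For substochastic $K$, we have $Z(K)>0$, and $(M+t\mathrm I)^{-1}$ is nonnegative with row sums at most $1/(t+\delta)$. Consider two substochastic matrices with $\|K_1-K_2\|_\infty\le S(D+1)\kappa$. Then $Z(K_2)/Z(K_1)=\det(\mathrm I+X)$ with $\|X\|_\infty\le1/(4S)$. This ratio therefore lies between $(1-\frac1{4S})^S$ and $(1+\frac1{4S})^S$.

For $K\in\mathcal K$, apply this comparison once to remove the light edges. The remaining matrix is block triangular along the strongly connected components of the heavy graph. Removing its edges outside $E_0$ thus leaves $Z$ unchanged. Apply the comparison again to pass from $K|_{E_0}$ to $\bar K|_{E_0}$. We obtain

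$$1/2\le Z(K)/\bar Z\le2\qquad\text{on }\mathcal K.$$

Now define

$$B(K)=\frac{M\operatorname{adj}(M+t\mathrm I)}{2\bar Z}=\frac{Z(K)}{2\bar Z}\big(\mathrm I-t(M+t\mathrm I)^{-1}\big).$$

Its entries are polynomials of degree at most $S$ in $K$. On $\mathcal K$, it is a strictly diagonally dominant M-matrix with $\operatorname{tr}B\le S$. Since $B^{-1}=(2\bar Z/Z)(\mathrm I+tM^{-1})$, we also have $\operatorname{tr}B^{-1}\le8St/\delta$.

Apply Lemma 4.1 with $\lambda=\delta/(8t)$, and set

$$V_1(K)=\frac{V(B(K))\,Z(K)^{S-1}}{(2\bar Z)^S},\qquad U(K)=V_1(K)\det M=V(B)\det B.$$

Both are similarity-invariant polynomials of degree at most $C_S\sqrt{\kappa/\delta}$, and $|1-U|\le1/16$ on $\mathcal K$.

**Step 2: a polynomial approximation.** Let $J=\ell+S^2$ and $\eta=2^{-\ell}8^{-S^2}$. Define

$$\Psi(K)=(\delta V_1\operatorname{adj}M)^\ell\sum_{r=0}^{J-1}\binom{\ell-1+r}{r}(1-U)^r .$$

Its degree is at most $C_S\ell\sqrt{\kappa/\delta}$. The first factor equals $U^\ell\Gamma(K)$, and the full series sums to $U^{-\ell}$. The entries of $\Gamma$ lie in $[0,1]$. Thus, on $\mathcal K$,

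$$|\Psi_{ij}-\Gamma_{ij}|\le(17/16)^\ell\sum_{r\ge J}2^{\ell-1+r}16^{-r}\le(17/8)^\ell8^{-J}\le\eta. \tag{4}$$

For every invertible diagonal matrix $\Lambda$, we have $\Psi(\Lambda K\Lambda^{-1})=\Lambda\Psi(K)\Lambda^{-1}$. View a monomial as a directed multigraph. Comparing coefficients shows that each monomial of $\Psi_{ij}$ satisfies

$$\operatorname{outdeg}(x)-\operatorname{indeg}(x)=\mathbf 1_{x=i}-\mathbf 1_{x=j}\qquad\text{for all }x. \tag{5}$$

By Euler's theorem, such a monomial is a walk from $i$ to $j$ if all its edges are connected to $i$. It remains to enforce this connectivity.

**Step 3: removing disconnected monomials.** Fix $i,j$. For an edge set $E$ disjoint from $E_0$ and a function $\Phi$ of $K$, put

$$\Phi^{[E]}(K)=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}\,\Phi(K|_{E'\cup E_0}).$$

If $\Phi$ is a power series, then $\Phi^{[E]}$ collects the monomials whose edges outside $E_0$ are exactly those of $E$. In particular, $\Phi=\sum_E\Phi^{[E]}$.

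Let $\mathcal V_E$ be the connected component of $i$ in $E\cup E_0$, ignoring directions. Call $E$ *admissible* if all its edges lie inside $\mathcal V_E$. The series $\Gamma_{ij}$ is a nonnegative combination of walks from $i$. Hence $\Gamma_{ij}^{[E]}=0$ unless $E$ is admissible. For admissible $E$, it lies in $[0,1]$ and does not depend on the entries in $E_0$ outside $\mathcal V_E$.

For admissible $E$, let $\Psi^E$ be $\Psi_{ij}^{[E]}$ with those entries fixed at their values in $\bar K$. The rows of $K|_{E'\cup E_0}$ outside $\mathcal V_E$ contain only entries in $E_0$, so this substitution keeps the matrix in $\mathcal K$. By (4),

$$|\Psi^E-\Gamma_{ij}^{[E]}|\le2^{|E|}\eta\qquad\text{on }\mathcal K.$$

If $j\notin\mathcal V_E$, summing (5) over $\mathcal V_E$ shows that $\Psi^E=0$. Otherwise its monomials still satisfy (5), because the substitution removes only edges outside $\mathcal V_E$.

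**Step 4: connecting the remaining monomials.** For each edge of $E_0$ inside $\mathcal V_E$, choose a simple heavy cycle through it. Let $W_E(K)$ be the product of $K_e/\bar K_e$ over all edges of all these cycles, counted with multiplicity. An empty product is one.

This monomial has degree at most $S^3$ and has equal in-degree and out-degree at every state. On $\mathcal K$, each factor is within $1/D$ of one, so $|1-W_E|\le1/2$. Define

$$Q_{ij}=\sum_{E\text{ admissible}}\Psi^E\,\big(1-(1-W_E)^{\ell+3S^2}\big).$$

The last factor is divisible by $W_E$. Each monomial in the term indexed by $E$ therefore uses exactly the edges of $E\cup E_0$ inside $\mathcal V_E$. It is connected to $i$ and satisfies (5), so it equals $K(\omega)$ for some walk $\omega$ from $i$ to $j$. Assign its coefficient to one such walk. This defines $w$.

The degree of $Q_{ij}$ is at most $n$ when $C_S$ is large enough. The last factor is within $\eta$ of one on $\mathcal K$. Hence

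$$|Q_{ij}-\Gamma_{ij}|\le\sum_E3\cdot2^{|E|}\eta\le3^{S^2+1}\eta\le2^{-\ell}.$$

**Step 5: size of the weights.** The set $\mathcal K$ contains the cube on which $K_e\in[\bar K_e-\kappa,\ \bar K_e-\kappa+\kappa/S]$ for $e\in E_0$, and $K_e\in[0,\kappa/S]$ for all other $e$. On this cube, $|Q_{ij}|\le2$.

Take $n+1$ equally spaced nodes spanning an interval of length $b$ in $[0,1]$. The absolute values of all the coefficients of their Lagrange polynomials sum to at most

$$\sum_{k=0}^n\frac{(2n/b)^n}{k!\,(n-k)!}\le(4e/b)^n.$$

Interpolating in each of the $S^2$ variables bounds the sum of the absolute coefficients of $Q_{ij}$ by $2(4eS/\kappa)^{nS^2}$. Summing over $i,j$ proves the bound on $w$. $\square$

## B Proofs of the Upper Bounds

Put $G=2R+4$, so that $\|(1,f^c_\theta)\|\le G$ whenever $\|\theta\|\le R+1$.

### B.1 Smoothness of the mean update

**Lemma B.1.** *On $\{\|\theta\|\le R+1\}$, the first two derivatives of $h$ are bounded by a constant that does not depend on $\tau$, $N$ or the kernels.*

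*Proof.* By A2, $P^c_\theta$ has one recurrent class. The Markov chain tree theorem (Leighton and Rivest, 1986) states that $\mu^c_\theta(s)$ is then proportional to the sum, over spanning trees directed towards $s$, of the product of the transition probabilities on their edges.

Expand each $P^c_\theta(x,y)=\sum_a\pi_\theta(a|x)P^c(y|x,a)$, and multiply by $\pi_\theta(a|s)$. Every term contains exactly one policy factor for each state, so the softmax normalizers cancel. Thus $\mu^c_\theta(s)\pi_\theta(a|s)$ is a marginal of a finite distribution proportional to $q_\iota\exp(\beta v_\iota^\top\theta)$. Here $q_\iota\ge0$ does not depend on $\theta$, and $\|v_\iota\|\le S$.

The first two derivatives of this distribution are bounded in total variation in terms of $\beta S$. The conditional mean of $f^c_\theta$ given $(s,a)$ is bounded, together with its first two derivatives, in terms of $\beta$ and $R$. The product rule completes the proof. $\square$

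### B.2 Short trajectories determine the mean update

Fix $\theta\in\mathcal W$, $m$ and $\ell$. Set

$$K^c=(P^c_\theta)^m,\qquad \delta=\frac1{4\lceil\tau/m\rceil},\qquad \kappa=\min\{1,2m\epsilon_p\}.$$

Then (2) applies to each $K^c$, and corresponding rows of the $K^c$ are within $m\epsilon_p$ in total variation. Moreover,

$$1\le\kappa/\delta\le16\min\{\tau/m,\ \epsilon_p\tau\}. \tag{6}$$

Take $n$ from Theorem 4.2, with $C_S\ge S$. Let $g^c(x)$ be the mean of $(1,f^c_\theta)$ over one transition from $x$ under $\pi_\theta$. For a walk $\omega$ of length $j\le n$, define

$$y_\omega=\frac1N\sum_{c=1}^N\varrho(\omega_0)K^c(\omega)\,g^c(\omega_j).$$

Its first coordinate $p_\omega$ is the average probability that an agent's subsampled trajectory begins with $\omega$.

**Lemma B.2.** *Let $\zeta=(\kappa/2)^{C'_Sn}$, with $C'_S$ large enough. Consider two instances satisfying A1–A3, with the same features and discount factor. If $\|y_\omega-y'_\omega\|\le\zeta$ for all walks of length at most $n$, then*

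$$\|h(\theta)-h'(\theta)\|\le(2S+13)\,G\,2^{-\ell}.$$

*Proof.* **A common center.** Call $x$ *visible* if some walk $\omega$ of length less than $n$ ends at $x$ and has $p_\omega\ge\sqrt\zeta$. Choose one such walk and put $\bar K(x,z)=p_{\omega z}/p_\omega$.

This row is a convex combination of the rows $K^c(x,\cdot)$. Likewise, $p'_{\omega z}/p'_\omega$ defines a convex combination of the rows of the second instance. The two combinations differ by at most $2\zeta/p_\omega\le2\sqrt\zeta\le\kappa/2$ in each entry. Hence the visible rows of all agents in both instances are entrywise within $\kappa$ of $\bar K$.

Make the invisible states absorbing in $\bar K$. Do the same in every $K^c$, and call the result $\tilde K^c$. Theorem 4.2 now gives one set of weights that is valid for the modified kernels of both instances.

**The modified moments are close.** If $\omega$ contains no invisible state before its last position, its moments are unchanged. Otherwise, consider its prefix up to the first invisible state. This prefix has average probability at most $\sqrt\zeta$ in the first instance and $2\sqrt\zeta$ in the second. In both cases, $\|\tilde y_\omega-\tilde y'_\omega\|\le3G\sqrt\zeta$. For $C'_S$ large enough,

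$$\Big\|\sum_\omega w(\omega)(\tilde y_\omega-\tilde y'_\omega)\Big\|\le3G\sqrt\zeta\,(2/\kappa)^{C_Sn}\le G2^{-\ell}. \tag{7}$$

In each instance, Theorem 4.2 places $\sum_\omega w(\omega)\tilde y_\omega$ within $SG2^{-\ell}$ of $N^{-1}\sum_c\varrho\,\Gamma(\tilde K^c)g^c$.

**Invisible states contribute little.** Let $t_1=\lceil2^\ell\ell/\delta\rceil$, so that $\mathbb P(\xi>t_1)\le2^{-\ell}$. Generate the chain $K^c$ by giving each state an independent i.i.d. list of successors.

Suppose it reaches an invisible state within $t_1$ steps. Erasing loops gives a self-avoiding walk $\omega$ from its initial state to an invisible state. Each edge of $\omega$ appears among the first $t_1$ entries of the list at its source. These sources are distinct, so for a given $\omega$ this event has probability at most $t_1^S\varrho(\omega_0)K^c(\omega)$.

There are at most $3S^S$ self-avoiding walks, all of length less than $n$. Averaged over agents, the probability of reaching an invisible state within $t_1$ steps is therefore at most $6S^St_1^S\sqrt\zeta$, in either instance. Since $\ell\le n$ and $1/\delta\le n^2/\kappa$, this is at most $2^{-\ell}$ for $C'_S$ large enough.

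Couple the original and modified chains until they reach an invisible state. Together with (2), this gives

$$\frac1N\sum_c\|\varrho\,\Gamma(\tilde K^c)-\mu^c_\theta\|_{\rm TV}\le3\cdot2^{-\ell}.$$

Since $N^{-1}\sum_c\mu^c_\theta(g^c)=(1,h(\theta))$, each weighted sum in (7) is within $(S+6)G2^{-\ell}$ of its target. The claim follows. $\square$

### B.3 Proof of Proposition 5.2

Let $\epsilon'$ be a small enough constant multiple of $\epsilon$, and take $\ell=\lceil\log_2(1/\epsilon')\rceil$. By (6), $n\lesssim n_m$. Let $\Theta\subseteq\mathcal W$ be an $\epsilon'$-net with $\log|\Theta|\lesssim L$.

Each agent independently chooses a uniform $\theta\in\Theta$ and follows $\pi_\theta$ for $mn+1$ transitions. Write $X_j$ for its state at time $jm$, and $Z_u$ for its tuple at time $u$. For each $\theta\in\Theta$ and each walk $\omega$ of length $j\le n$, the server averages over agents the vector

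$$|\Theta|\;\mathbf 1\{\text{the agent chose }\theta,\ (X_0,\dots,X_j)=\omega\}\;\big(1,f^c_\theta(Z_{jm})\big).$$

This average is unbiased for $y_\omega$ at $\theta$, and its mean squared error is at most $|\Theta|G^2/N$. By Chebyshev's inequality and a union bound, all errors are at most $\zeta/2$, except with probability at most

$$\frac{4|\Theta|^2S^{n+2}G^2}{N\zeta^2}.$$

We have $\log(1/\zeta)\lesssim n_m(1+\log_+(1/(m\epsilon_p)))$ and $L\le n_m$. The probability is thus at most $1/4$ when $C_1$ is large enough.

For each $\theta\in\Theta$, the server selects any instance satisfying A1–A3 whose moments are within $\zeta/2$ of the estimates. It lets $\hat h(\theta)$ be the mean update of that instance. On the good event, the true instance is a valid choice, and Lemma B.2 gives $\|\hat h-h\|\lesssim\epsilon'$ on $\Theta$.

The server returns a minimizer $\hat\theta$ of $\|\hat h\|$ over $\Theta$. By Lemma B.1, the net point closest to $\theta_\star$ has $\|h\|\lesssim\epsilon'$. Hence $\|h(\hat\theta)\|\lesssim\epsilon'$, and A4 gives $\|\hat\theta-\theta_\star\|\le\epsilon$. $\square$

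### B.4 Proof of Proposition 5.3

Here $d$ denotes the actual number of features. It suffices to obtain error $O(\epsilon)$ for all small enough $\epsilon$, and then to rescale $\epsilon$. Let $t_0=\tau\lceil\log_2(1/\epsilon)\rceil$. After $t_0$ steps under a fixed policy, the state distribution is within $\epsilon^2$ of stationarity, whatever the starting state.

**Localization.** Set $r_k=2R\epsilon^{k/(4d)}$ for $0\le k\le2d$, and choose any $\theta_0\in\mathcal W$. Suppose that $\|\theta_k-\theta_\star\|\le r_k$, as holds for $k=0$. For a small constant $c_0$, let $\Theta$ be a $c_0r_{k+1}$-net of $\{\theta\in\mathcal W:\|\theta-\theta_k\|\le r_k\}$, with $|\Theta|\lesssim\epsilon^{-1/4}$.

Each agent runs $J=\lceil C_0\epsilon^{-3/2}/N\rceil$ blocks of $t_0+1$ steps. In each block it follows the policy of an independent uniform $\theta\in\Theta$ and records the last increment. Let $\hat h(\theta)$ be $|\Theta|/(NJ)$ times the sum of the increments recorded at $\theta$.

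Condition on the past at the start of each block. Then $\hat h(\theta)-h(\theta)$ is the sum of a term of norm at most $2G\epsilon^2$ and a martingale term with second moment at most $|\Theta|G^2/(NJ)$. Since $r_{k+1}\ge\sqrt\epsilon$ and $|\Theta|^2\lesssim\epsilon^{-1/2}$, a large $C_0$ makes all errors at most $c_0r_{k+1}$ with probability at least $1-1/(16d)$.

Let $\theta_{k+1}$ minimize $\|\hat h\|$ on $\Theta$. Lemma B.1 gives $\|h(\theta_{k+1})\|\lesssim c_0r_{k+1}$. For small $c_0$, A4 yields $\|\theta_{k+1}-\theta_\star\|\le r_{k+1}$.

After $2d$ rounds, $\|\theta_{2d}-\theta_\star\|\le2R\sqrt\epsilon$ with probability at least $7/8$. Each agent has used $O(J\tau L)\lesssim\tau L+\tau/(N\epsilon^2)$ transitions.

**Final round.** Consider $\theta_{2d}$ and the $d$ points $\theta_{2d}+\sqrt\epsilon\,e_i$, where $(e_i)$ is the canonical basis. For each point, every agent follows the corresponding policy for $t_0$ steps, then averages $H=\lceil\tau/(N\epsilon^2)\rceil$ increments.

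By A2, increments $u\ge1$ steps apart have covariance of trace at most $4G^2\,4^{-\lfloor(u-1)/\tau\rfloor}$. Each agent's average therefore has variance $O(\tau/H)$. The agents are independent given the start of the round, and the bias is at most $2G\epsilon^2$. With probability at least $7/8$, the server thus knows $h$ at all $d+1$ points to within $O(\epsilon)$.

Let $\hat h$ be the affine interpolant of these estimates. By Lemma B.1 and Taylor's formula, $\|\hat h-h\|\lesssim\epsilon$ on the points of $\mathcal W$ within $2R\sqrt\epsilon$ of $\theta_{2d}$. This set contains $\theta_\star$. A minimizer of $\|\hat h\|$ on it therefore has $\|h\|\lesssim\epsilon$, and A4 concludes the proof. $\square$

## C Proof of the Lower Bounds (Proposition 5.4)

Take states $\{0,1\}$, initial state $0$, $\phi\equiv1$, $r^c(s,a)=s$, $\gamma=1/2$ and $\mathcal W=[0,2]$. Whatever its action, agent $c$ moves from $0$ to $1$ with probability $p_c\in[0,1/2]$, and from $1$ to $0$ with probability $q=2/\tau$.

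Assumption A2 holds because $(1-p_c-q)^\tau\le e^{-2}$. With $F(p)=p/(p+q)$,

$$h(\theta)=\frac1N\sum_cF(p_c)-\frac\theta2,\qquad \theta_\star=\frac2N\sum_cF(p_c),$$

so A4 holds too.

A trajectory of $T$ transitions can be generated from $T$ independent Bernoulli$(p_c)$ coins and randomness with a known law. We give all these coins to the server, which can only help it.

**The variance term.** Compare $p_c=q$ for all $c$ with $p_c=q(1-5\epsilon)$ for all $c$. The two values of $\theta_\star$ differ by more than $2\epsilon$. A successful protocol thus requires total variation at least $1/2$ between the two laws of the coins. By Pinsker's inequality, their Kullback–Leibler divergence must be at least $1/2$. That divergence is at most

$$NT\,\frac{(5\epsilon q)^2}{q(1-q)}\le\frac{100NT\epsilon^2}\tau .$$

Hence $T\ge\tau/(200N\epsilon^2)$.

**Two populations with equal moments.** Let $E_n(F)$ be the error of best uniform approximation of $F$ on $[0,b]$ by polynomials of degree at most $n$. Note that $n\ge1$, since $L\ge12$. We use two classical facts (Timan, 1963, §2.11; Wu and Yang, 2019).

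- There are probability measures $\rho_0,\rho_1$ on $[0,b]$ with equal moments up to order $n$ and $|\rho_1(F)-\rho_0(F)|=2E_n(F)$.
- For $a>1$, the error of best approximation of $1/(x+a)$ on $[-1,1]$ in degree $n$ is $e^{-n\operatorname{arccosh}a}/(a^2-1)$.

Take $a=1+2q/b$. Since $\operatorname{arccosh}a\le2\sqrt{q/b}$ and $q/b\le2$, the choice of $n$ gives

$$\Delta:=2E_n(F)=\frac{e^{-n\operatorname{arccosh}a}}{1+q/b}\ge\frac{\epsilon^{1/4}}3 .$$

Draw the $p_c$ independently, either all from $\rho_0$ or all from $\rho_1$. Assumption A3 holds because $b\le\epsilon_p$. The two means of $\theta_\star$ differ by $2\Delta$, and its variance is at most $1/N\le\epsilon$. Thus $\theta_\star$ is within $\Delta/2$ of its mean, except with probability at most $36\sqrt\epsilon\le1/20$.

Since $\epsilon<\Delta/2$, a successful protocol identifies the population with probability at least $7/10$ under each hypothesis. The two laws of the coins must then be at total variation distance at least $2/5$.

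**The populations cannot be distinguished.** The probability $p^{|x|}(1-p)^{T-|x|}$ of a coin sequence $x$ is a polynomial of degree $T$ in $p$. If $T\le n$, the two laws are therefore equal.

In general, the absolute coefficients of $p^j$, summed over all $x$, total $\binom Tj2^j$. For one agent, the two laws are thus at $\ell_1$ distance at most

$$\sum_{j>n}\binom Tj(2b)^j\le\sum_{j>n}\Big(\frac{2eTb}n\Big)^j.$$

If $T\le\frac n{4eb}(20N)^{-1/n}$, this is at most $1/(20N)$. The distance for $N$ agents is then at most $1/20$. Both cases contradict the existence of a successful protocol. $\square$

## D Proof of Theorem 5.1

Write $u=\log(N/\epsilon)$. Note that $u\ge L$ and $L\le n_\star\le\tau L$.

**Lower bound.** If $N<1/\epsilon$, then $\tau/(N\epsilon^2)\ge\tau L$ dominates the other two terms of $\mathcal T$. The first part of Proposition 5.4 suffices in this case.

Now let $N\ge1/\epsilon$. Choosing $b=\min\{\epsilon_p,1/2\}$ gives $T^\star\ge n_\star/34$. Choosing $b=\min\{\epsilon_p,1/2,u^2/(\tau L^2)\}$ gives

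$$n\ge\frac{\min\{n_\star,u\}}{34},\qquad \frac nb\ge\frac{\tau L^2}{24u},\qquad (20N)^{-1/n}\ge\frac{e^{-34}}{20}\,N^{-34/n_\star}.$$

Together with the variance term, these bounds yield $T^\star\gtrsim\mathcal T(34)$.

**Upper bound.** Put $v=(\log N)/C_1$ and $c=1/(2C_1)$, so that $N^{-c/n_\star}=e^{-v/(2n_\star)}$.

*Case $v<L$.* Here $u\approx L$, and the middle term of $\mathcal T(c)$ is of order $\tau L$. Proposition 5.3 gives the result.

*Case $L\le v\le n_\star$.* Take $m=\lceil\tau L^2/v^2\rceil$, which lies in $[1/\epsilon_p,\tau]$. Then $n_m\le v$, so Proposition 5.2 applies and gives $T^\star\lesssim\tau L^2/v$. Since $v\approx u$ and $e^{-v/(2n_\star)}\ge e^{-1/2}$, this is at most a constant times $\mathcal T(c)$.

*Case $v>n_\star$.* Take $m=\lceil e^{1-v/n_\star}/\epsilon_p\rceil\le\tau$. Then $n_m(1+\log_+(1/(m\epsilon_p)))\le v$, so Proposition 5.2 applies again. Using $n_\star/\epsilon_p=\tau L^2/n_\star$ and $xe^{-x/2}\le1$, we get

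$$T^\star\lesssim mn_\star\lesssim n_\star+\frac{\tau L^2}{n_\star}e^{-v/n_\star}\le n_\star+\frac{\tau L^2}{v}e^{-v/(2n_\star)}\lesssim\mathcal T(c).$$

Since $\mathcal T$ is nonincreasing, we can decrease $c$ and increase $C$ so that the same constants serve in both bounds. $\square$
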